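\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
A Short Proof of the Error Bound for a Multi-observer Estimator under Sensor Attacks and Measurement Noise
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the estimator of Yang, Murguia, Kuijper and Ne\v{s}i\'{c} for discrete-time nonlinear systems with $p$ noisy sensors, of which a fixed set of at most $q<p/2$ is attacked. Each set of $p-q$ or $p-2q$ sensors is assumed to drive an observer whose error, in the absence of attacks, is exponentially Input-to-State Stable (ISS) with a linear gain. All observers start from the same estimate. The main theorem of those authors says that the most consistent estimate in this bank obeys an ISS bound that does not involve the attack. We prove it in a few lines from one static inequality: for any set of $p-q$ sensors, the selected error is at most the sum of the errors of three observers that read only those sensors. The same inequality yields a bound when every sensor is corrupted. An example shows that the resulting noise gain, three times the largest gain in the bank, cannot be lowered in general.
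\end{abstract}

\section{Introduction}

A controller that receives its measurements over a network cannot take them all at face value, since an intruder may have replaced some of them by arbitrary signals. The usual defence is redundancy: enough sensors are installed that the state can still be recovered after several have been discarded. The estimator must then decide which ones to discard, and it must do so from noisy data.

For linear systems, the required redundancy is characterized in \cite{Fawzi,Chong2015}. In \cite{Chong2015}, Chong, Wakaiki and Hespanha also introduce the selection rule studied here. One observer is run for each set of $p-q$ sensors, and the estimator returns the one that deviates least from the observers driven by its subsets of size $p-2q$. In \cite{Yang2018}, Yang, Murguia, Kuijper and Ne\v{s}i\'{c} apply this rule to discrete-time circle-criterion observers \cite{Arcak,Ibrir,Chakrabarty}. Their main result \cite[Thm.~2]{Yang2018} is that, if these observers are ISS without attacks and at most $q<p/2$ sensors are attacked, then the selected estimate is ISS with respect to the noise alone. Versions for other plants and observers are given in \cite{YangMulti,YangUIO,Chong2020,Gootzen}.

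The proofs in \cite{Yang2018,YangMulti,YangUIO,Chong2020} all have two branches. The first finds an attack-free set of $p-q$ sensors and bounds its deviation, using the stability estimates for that set and for its subsets. The second returns to the attack model to find an attack-free subset of the selected set, and brings in a further stability estimate for that subset, which changes with time. The constants of the two branches are then merged.

In this note, we prove \cite[Thm.~2]{Yang2018} without the second branch. We compare the selected set with an \emph{arbitrary} set $J$ of $p-q$ sensors and obtain
\begin{equation*}
|e|\leq|e_{S}|+|e_{J}|+|e_{T}|\quad\text{for some }S,T\subset J,
\end{equation*}
where $e$ is the error of the estimator and $e_{S},e_{J},e_{T}$ are errors of observers in the bank. This inequality uses nothing about dynamics, noise or attacks. The attack model and the ISS hypothesis each enter once, at the end, and only one fixed set of sensors has to be attack-free.

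The ingredients are not new. Combining minimality with the triangle inequality goes back to \cite{Chong2015}. Passing through a common subset of two sets of size $p-q$ is how Liu, Gupta and Vaidya \cite[Thm.~2]{Liu} analyse the same selection rule in distributed optimization; see also \cite{Nakahira} for a comparison of two sensor sets in a different estimator. Carried over as it stands, the argument of \cite{Liu} takes one more step than ours and gives the factor $5$, whereas \cite{Yang2018} has $3$. The earlier proofs are already elementary. Our contribution is a shorter arrangement that keeps the factor $3$, together with a bound for arbitrary corruption and an example showing that the factor is sharp for the noise gain.

Section~II fixes notation. Section~III verifies directly that the matrix inequalities of \cite{Yang2018} imply ISS of a single observer, so that no result of that paper is taken on trust. Section~IV contains the main theorem, whose proof can be read on its own. Section~V treats arbitrary corruption and sharpness, and Section~VI concludes.

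\section{Preliminaries}

\subsection{Notation}

The Euclidean norm of a vector, and the induced norm of a matrix, are written $|\cdot|$. For a sequence $v$, we put $\|v\|_{k}=\max_{0\leq i\leq k}|v(i)|$ and $v^{+}(k)=v(k+1)$. If $J$ is a set of indices, $v_{J}$ and $C_{J}$ consist of the entries of $v$ and the rows of $C$ indexed by $J$, and $\card(J)$ is the size of $J$. We write $(v,w)$ for the column obtained by stacking $v$ and $w$. Inequalities between symmetric matrices refer to the semidefinite order.

\subsection{Definitions}

\begin{definition}[\cite{Chakrabarty}]\label{def:mult}
A symmetric matrix $M\in\mathbb{R}^{2r\times2r}$ is an \emph{incremental multiplier} for $f:\mathbb{R}^{r}\to\mathbb{R}^{r}$ if $z^{\top}Mz\geq0$ for every $z$ of the form $(v-w,\,f(v)-f(w))$.
\end{definition}

\begin{definition}\label{def:iss}
Let $c>0$, $\lambda\in(0,1)$ and $\gamma\geq0$. An observer with estimation error $e$ and measurement noise $m$ is \emph{ISS with constants $(c,\lambda,\gamma)$} if
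\begin{equation}\label{eq:iss}
|e(k)|\leq c\lambda^{k}|e(0)|+\gamma\|m\|_{k}
\end{equation}
for all $k\geq0$, all initial conditions, all plant inputs and all bounded $m$.
\end{definition}

Increasing the constants preserves (\ref{eq:iss}). Finitely many ISS observers therefore share one triple, namely the componentwise maximum of their triples.

\section{One circle-criterion observer under measurement noise}

We begin with the attack-free plant
\begin{equation}\label{eq:plant0}
x^{+}=Ax+Gf(Hx)+\rho(u,y),\qquad y=Cx+m,
\end{equation}
with state $x\in\mathbb{R}^{n}$, input $u$, bounded noise $m$, a known term $\rho(u,y)$ and a nonlinearity $f:\mathbb{R}^{r}\to\mathbb{R}^{r}$. In \cite{Yang2018}, the $i$th entry of $f$ is a nondecreasing function of the $i$th argument. That condition serves only to supply a multiplier, and we do not impose it. The observer with gains $K$ and $L$ is
\begin{equation}\label{eq:obs}
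\begin{split}
\hat{x}^{+}={}&A\hat{x}+Gf\big(H\hat{x}+K(C\hat{x}-y)\big)\\
&+L(C\hat{x}-y)+\rho(u,y).
\end{split}
\end{equation}
Its error $e=\hat{x}-x$ satisfies
\begin{equation}\label{eq:err}
\begin{split}
e^{+}&=(A+LC)e-Lm+G\Delta f,\\
\Delta f&=f(Hx+\Delta v)-f(Hx),\\
\Delta v&=(H+KC)e-Km.
\end{split}
\end{equation}

The next statement is \cite[Prop.~1]{Yang2018}, which is obtained there from \cite{Chakrabarty}. The proof is the standard Lyapunov argument, and consists of evaluating each matrix inequality at one vector.

\begin{theorem}\label{thm:obs}
Let $M$ be an incremental multiplier for $f$ and let $c_{3}\in(0,1)$. Suppose that matrices $P>0$, $K$, $Y$ and scalars $\mu,\mu_{1}>0$ satisfy
\begin{equation}\label{eq:lmi}
\begin{bmatrix}-P&N\\N^{\top}&D+\Gamma^{\top}M\Gamma\end{bmatrix}\leq0,\qquad
\begin{bmatrix}P&I\\I&\mu I\end{bmatrix}\geq0,
\end{equation}
where
\begin{align*}
N&=\begin{bmatrix}PA+YC&-Y&PG\end{bmatrix},\\
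D&=\diag\big((c_{3}-1)P,\,-c_{3}\mu_{1}I,\,0\big),\\
\Gamma&=\begin{bmatrix}H+KC&-K&0\\0&0&I\end{bmatrix}.
\end{align*}
Then observer (\ref{eq:obs}) with $L=P^{-1}Y$ is ISS with constants $\big(\sqrt{\mu|P|},\sqrt{1-c_{3}},\sqrt{\mu\mu_{1}}\big)$.
\end{theorem}

\begin{proof}
Put $V(e)=e^{\top}Pe$ and $\xi=(e,m,\Delta f)$. By (\ref{eq:err}), $N\xi=Pe^{+}$ and $\Gamma\xi=(\Delta v,\Delta f)$. Evaluate the first inequality of (\ref{eq:lmi}) at $(e^{+},\xi)$ and drop the term $(\Gamma\xi)^{\top}M\Gamma\xi\geq0$. This leaves
\begin{equation*}
V(e^{+})\leq(1-c_{3})V(e)+c_{3}\mu_{1}|m|^{2},
\end{equation*}
so $V(e(k))\leq(1-c_{3})^{k}V(e(0))+\mu_{1}\|m\|_{k}^{2}$ by induction. The second inequality, evaluated at $(\mu e,-e)$, gives $|e|^{2}\leq\mu V(e)$. Since $V(e(0))\leq|P||e(0)|^{2}$, taking square roots finishes the proof.
\end{proof}

\begin{remark}
For $f$ with nondecreasing entries, $M=\kappa\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$ with $\kappa>0$ is a multiplier. With this choice and the variable $Y_{2}=\kappa K$, Theorem~\ref{thm:obs} becomes \cite[Thm.~1]{Yang2018}. However, the last diagonal block of the first matrix in (\ref{eq:lmi}) is then zero, so semidefiniteness forces $PG=0$, that is, $G=0$. When $G\neq0$, ISS must be certified in another way, by a different multiplier or as in Example~1. This does not affect the main theorem, which assumes ISS observers regardless of how they were designed.
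\end{remark}

\textbf{Example 1.} Let $f$ have Lipschitz constant $b$, and let $C$ have a left inverse $C^{\dagger}$. With $K=-HC^{\dagger}$ and $L=-AC^{\dagger}$, equation (\ref{eq:err}) gives
\begin{equation*}
|e^{+}|\leq\big(|AC^{\dagger}|+b\,|G|\,|HC^{\dagger}|\big)|m|,
\end{equation*}
so the observer is ISS. This applies to any two or more sensors of the nonlinear plant in \cite[Example~2]{Yang2018}. There $n=2$, one can take $f(s)=s+\sin s$, and any two rows of the output matrix are linearly independent.

\section{The bank of observers under measurement noise and sensor attacks}

Now let the plant have $p$ sensors and an additive attack $a$:
\begin{equation}\label{eq:plant}
\begin{split}
x^{+}&=Ax+Gf(Hx)+\rho(u,y),\\
y&=Cx+a+m\in\mathbb{R}^{p}.
\end{split}
\end{equation}
The noise $m$ is bounded, while $a$ need not be. Fix an integer $q$ with $0<q<p/2$. For each set $U\subset\{1,\dots,p\}$ of size $p-q$ or $p-2q$, the bank contains an observer (\ref{eq:obs}) with gains $K_{U},L_{U}$, in which $C\hat{x}-y$ is replaced by $C_{U}\hat{x}_{U}-y_{U}$. Its estimate is $\hat{x}_{U}$ and its error is $e_{U}=\hat{x}_{U}-x$. As in \cite{Yang2018}, all observers use the same term $\rho(u,y)$ as the plant and start from the same point $\hat{x}(0)$. They thus have a common initial error $e(0)$.

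\begin{assumption}\label{as:iss}
Every observer in the bank is ISS when its own sensors are not attacked. With $(c,\lambda,\gamma)$ the componentwise maximum of their constants, $a_{U}\equiv0$ therefore implies
\begin{equation}\label{eq:bank}
|e_{U}(k)|\leq c\lambda^{k}|e(0)|+\gamma\|m_{U}\|_{k},\qquad k\geq0.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:q}
There is a set $W$ of at most $q$ sensors, unknown to the estimator, such that $a_{i}\equiv0$ for all $i\notin W$.
\end{assumption}

Both assumptions hold in the setting of \cite[Thm.~2]{Yang2018}. The first is part of the definition of $q$ in that paper, where $q$ is the largest integer below $p/2$ such that every set of at least $p-2q$ sensors admits an ISS observer.

The estimator is that of \cite{Chong2015,Yang2018}. For each set $J$ of $p-q$ sensors, let
\begin{equation}\label{eq:pi}
\pi_{J}(k)=\max_{S\subset J,\ \card(S)=p-2q}|\hat{x}_{J}(k)-\hat{x}_{S}(k)|,
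\end{equation}
and select, with ties broken in any way,
\begin{equation}\label{eq:sel}
\sigma(k)\in\argmin_{\card(J)=p-q}\pi_{J}(k),\qquad\hat{x}(k)=\hat{x}_{\sigma(k)}(k).
\end{equation}

\begin{theorem}[{\cite[Thm.~2]{Yang2018}}]\label{thm:main}
Under Assumptions \ref{as:iss} and \ref{as:q}, the error $e=\hat{x}-x$ of estimator (\ref{eq:pi})--(\ref{eq:sel}) satisfies
\begin{equation}\label{eq:main}
|e(k)|\leq3c\lambda^{k}|e(0)|+3\gamma\|m\|_{k}
\end{equation}
for all $k\geq0$, all $e(0)\in\mathbb{R}^{n}$ and all bounded $m$.
\end{theorem}

\begin{proof}
Fix $k$ and omit it from the notation. Let $J$ be any set of $p-q$ sensors, and let $T\subset J$ attain the maximum in (\ref{eq:pi}). Each of $\sigma$ and $J$ leaves out $q$ sensors, so $\sigma\cap J$ contains a set $S$ of size $p-2q$. Then
\begin{equation*}
|e_{\sigma}-e_{S}|\leq\pi_{\sigma}\leq\pi_{J}=|e_{J}-e_{T}|,
\end{equation*}
and hence
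\begin{equation}\label{eq:key}
|e|=|e_{\sigma}|\leq|e_{S}|+|e_{J}|+|e_{T}|,\qquad S,T\subset J.
\end{equation}
By Assumption~\ref{as:q}, we may take $J$ disjoint from $W$. Then (\ref{eq:bank}) bounds each of the three terms by $c\lambda^{k}|e(0)|+\gamma\|m\|_{k}$.
\end{proof}

\begin{remark}
The constants $3c$, $\lambda$ and $3\gamma$ depend only on the bank, and not on $k$, $W$ or $a$. Those displayed in the proof in \cite{Yang2018} depend on an attack-free subset of $\sigma(k)$, and need one more maximization to become independent of time.
\end{remark}

\begin{remark}
The argument of \cite{Liu} uses the same set $S$, but continues from $\hat{x}_{S}$ to $\hat{x}_{J}$ and obtains $|\hat{x}_{\sigma}-\hat{x}_{J}|\leq2\pi_{J}$. Here that would give $|e|\leq3|e_{J}|+2|e_{T}|$. Going from $\hat{x}_{S}$ straight to $x$ saves a triangle inequality and two of these five terms.
\end{remark}

\section{Arbitrary corruption and sharpness}

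Inequality (\ref{eq:key}) holds for every $J$, attacked or not. We can therefore drop Assumption~\ref{as:q} and treat attack and noise as one signal. The error is then governed by what is left of that signal after the best choice of $q$ sensors is discarded, much as in the sparse approximation bounds of compressed sensing \cite{Candes}.

\begin{corollary}\label{cor:all}
Under Assumption~\ref{as:iss} alone, for every attack $a$ and all $k\geq0$,
\begin{equation*}
|e(k)|\leq3c\lambda^{k}|e(0)|+3\gamma\min_{\card(J)=p-q}\|a_{J}+m_{J}\|_{k}.
\end{equation*}
\end{corollary}

\begin{proof}
Fix $k$. Up to time $k$, the plant and the observers evolve exactly as they would with no attack and with the bounded noise that equals $a+m$ on $[0,k]$ and is zero afterwards. Hence (\ref{eq:bank}) holds at time $k$ for every $U$ in the bank, with $a_{U}+m_{U}$ in place of $m_{U}$. For $U\subseteq J$ we have $\|a_{U}+m_{U}\|_{k}\leq\|a_{J}+m_{J}\|_{k}$. Insert these bounds in (\ref{eq:key}) and minimize over $J$.
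\end{proof}

The following example shows that the noise gain $3\gamma$ in (\ref{eq:main}) cannot be replaced by $\theta\gamma$ with a constant $\theta<3$ valid for all plants and banks.

\textbf{Example 2.} Take $p=3$, $q=1$ and the scalar plant $x^{+}=x$, with $C=[1\ \ \beta\ \ 1]^{\top}$ and $\beta\geq1$. If a row vector $w_{U}$ satisfies $w_{U}C_{U}=1$, the gain $L_{U}=-w_{U}$ gives $\hat{x}_{U}^{+}=w_{U}y_{U}$. Without attacks, $e_{U}^{+}=w_{U}m_{U}$, so this observer is ISS with noise gain $|w_{U}|$. Writing $z=(y_{1},y_{2}/\beta,y_{3})$, choose
\begin{align*}
\hat{x}_{\{i\}}^{+}&=z_{i}\quad(i=1,2,3),&\hat{x}_{\{1,2\}}^{+}&=2z_{2}-z_{1},\\
\hat{x}_{\{1,3\}}^{+}&=\tfrac{1}{2}(z_{1}+z_{3}),&\hat{x}_{\{2,3\}}^{+}&=\tfrac{1}{2}(z_{2}+z_{3}).
\end{align*}
Assumption~\ref{as:iss} holds with $\gamma=\sqrt{1+4/\beta^{2}}$. Let $x(0)=\hat{x}(0)=0$, $m\equiv(1,0,0)$ and $a\equiv(0,0,t)$ with $1<t<5$. Then $z\equiv(1,0,t)$ and, for $k\geq1$,
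\begin{equation*}
\pi_{\{1,2\}}=2,\qquad\pi_{\{1,3\}}=\frac{t-1}{2},\qquad\pi_{\{2,3\}}=\frac{t}{2}.
\end{equation*}
The unique minimizer is $\{1,3\}$, so $|e(k)|=(1+t)/2$, while $e(0)=0$ and $\|m\|_{k}=1$. The ratio $|e(k)|/(\gamma\|m\|_{k})$ tends to $3$ as $t\to5$ and $\beta\to\infty$.

\section{Conclusion}

For a bank of ISS observers with a common initial estimate, and at most $q<p/2$ attacked sensors, the error bound of \cite{Yang2018} follows from the single inequality (\ref{eq:key}). That inequality is a property of the selection rule alone, and it refers only to observers inside one comparison set of $p-q$ sensors. It thus removes the need for a separate stability analysis inside the selected set. It also gives a bound when no sensor is attack-free, and its factor $3$ is the best possible for the noise gain of this rule.

\end{document}
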